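# A Non-Manipulable Follower for Single-Loop Tabular Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reinforcement learning (RL) scores a leader's decision as if the follower had finished adapting to it. Single-loop methods do not wait for the follower, and their guarantees restrict how fast the leader moves. We study a leader that may change rewards and transitions adaptively at every step.

For finite discounted MDPs with restarts, we construct a polynomial-time follower that sees only its own trajectory and knows neither the leader's decision set nor its objective. It needs $\tilde O(\varepsilon^{-4})$ steps, with polynomial dependence on problem size and horizon. With high probability, its empirical play is then $\varepsilon$-close to a mixture of stationary environments paired with policies that are, on average, nearly optimal for them.

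With entropy regularization, this determines what the leader can achieve for every objective that is additive in the observed outcomes. Up to a polynomially small error, it can obtain the bilevel optimum over the statewise convex hull of its decision set, and no more. No follower that learns fixed MDPs concedes less. In Stackelberg Markov games with observed leader actions, this is the original bilevel optimum. Without regularization, the leader is held to the optimum of the penalized problem. A three-state example shows that no-regret followers cannot have this guarantee.

## 1 Introduction

In bilevel RL, a leader chooses the rewards and transitions of an MDP, and a follower solves that MDP. The leader is judged by what the follower's optimal policy does. Incentive design, reward shaping and Stackelberg Markov games all have this form. The formulation presumes that the leader holds still while the follower learns.

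Single-loop methods drop this presumption. PBRL-SL [1] replaces the best-response oracle of the penalty method [2] by a tracker that takes one mirror-descent step per leader update. Its analysis balances the tracker's contraction against the drift caused by the leader, so it requires small leader steps.

This restriction is more than a feature of the proof. By changing the environment quickly, a leader can elicit behavior that is a best response to no environment at all. The payoff observed in such a run says nothing about the bilevel problem. In matrix games, the remedy is a follower with no swap regret [6]. When the leader controls transitions, even ordinary no-regret learning is intractable [15, 16]. We show that it also *forces* the follower to be manipulable.

Can a follower that learns from one transition at a time hold an arbitrarily fast leader to a bilevel optimum? For finite discounted MDPs with restarts, it can.

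- **A follower for arbitrary leaders (Theorem 1).** With bandit feedback and polynomially many steps, its empirical play approaches a mixture of stationary environments paired with approximate best responses. We assume no irreducibility, coverage, smoothness or speed limit.
- **The value of single-loop interaction (Theorem 2).** For positive regularization and leader objectives additive in observed outcomes, this value is the bilevel optimum over the statewise convex hull of the leader's decision set.
- **A known decision set (Theorem 3).** Given exact solvers for zero-sum stochastic games and for best responses, the error after $T$ steps is $O(T^{-1/2})$. The responses are exact, even without regularization.

These results also give a certificate. For the objectives above and positive regularization, whatever average payoff a leader earns against this follower, the run produces a stationary decision in the hull that does almost as well against an exact best response. Section 4 discusses this use and its limits.

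## 2 Related Works

**Penalty-based and single-loop bilevel RL.** Shen, Yang and Chen [2] introduced value and Bellman penalties with an inner oracle. Single-loop methods appear in [1], in Zeng et al. [3] under a Polyak–Łojasiewicz-type condition, and in Gaur et al. [4] under local curvature. These works prescribe the leader's update and study stationarity. We leave the leader unrestricted and bound what it can achieve. Gerstgrasser and Parkes [5] reduce Stackelberg learning to single-agent RL, provided the leader acts consistently while the follower queries it and during play.

**Non-manipulable learning.** Deng, Schneider and Sivan [6] showed that a no-swap-regret learner holds its opponent to the Stackelberg value of a matrix game. Mansour et al. [7] studied polytope games, and Arunachaleswaran et al. [8] gave an efficient non-manipulable learner for them; see also [9]. These results use payoffs that are bilinear in the two strategies. Returns are not bilinear when both players affect transitions, and unrolling the game into a tree makes it exponentially large.

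**Approachability.** Our starting point is the response-based approachability of Bernstein and Shimkin [10], which needs only responses to individual opponent strategies. Responding in hindsight to block averages is due to Mannor, Perchet and Stoltz [11]. Updating the direction by online gradient steps follows [12]. In Markov games, Mannor and Shimkin [13] attain a convexified best-response envelope for known irreducible models. Yu et al. [14] approach a given convex set under unknown transitions. Our target set is unknown to the follower, and optimizing over it is the bilevel problem itself.

**Learning with adversarial transitions.** Competing with the best fixed policy is as hard as agnostic parity learning [15]. With bandit feedback, it can require exponentially many episodes [16]. Tian et al. [16] instead secure the minimax value, which protects the follower's payoff but does not bound a general leader's payoff. We borrow statewise bandit learners from V-learning [17], windowed value updates from Delayed Q-learning [18], the implicit-exploration estimator analyzed by Neu [19], and optimism about unknown transitions from R-max [20]. To our knowledge, Theorem 1 is the first polynomial non-manipulability guarantee for a follower whose transitions are controlled by the leader.

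## 3 Methodology

We set up the model, explain the obstruction, and then give the algorithm and its analysis.

### 3.1 Preliminaries and Notation

**Environments.** Let $\mathcal S$, $\mathcal A$ and $\mathcal O$ be finite sets of states, follower actions and outcomes, of sizes $n$, $A\ge2$ and $B$. There are $D=nAB$ triples $j=(s,a,o)$. Each has a known successor state $\sigma(j)$ and a known follower cost $c(j)\in[0,1]$.

A *local law* $\xi$ assigns a distribution $\xi(\cdot|a)$ on $\mathcal O$ to each action. An *environment* $x=(x_s)_s$ assigns a local law to each state. Every finite MDP with rewards in $[0,1]$ has this form. The outcome records the next state and a bit whose mean is the reward, and $c$ is one minus that bit. Outcomes may also record payments or the leader's action.

A *partial* law is nonnegative with $\sum_o\xi(o|a)\le1$ for each $a$. Its missing mass ends the process at no further cost.

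Fix $\gamma\in[0,1)$, $H=1/(1-\gamma)$ and any initial distribution $\rho$. For a possibly partial environment $x$ and a stationary policy $\pi$, the occupancies $d=d(x,\pi)$ and $\mu=\mu(x,\pi)$ solve

$$
d(s)=(1-\gamma)\rho(s)+\gamma\sum_{j:\sigma(j)=s}\mu(j),\qquad \mu(s,a,o)=d(s)\,\pi(a|s)\,x_s(o|a). \tag{1}
$$

Expanding (1) as a geometric series shows that $d$ and $\mu$ are coordinatewise nondecreasing in $x$. Writing $|\cdot|$ for total mass, we have $|\mu|\le|d|\le1$, with equality for full environments.

**Interaction.** Start from $s_1\sim\rho$. At step $t$:

1. The leader picks an environment $x_t$ from its decision set $X$.
2. The follower draws an action $a_t$ without seeing $x_t$.
3. The follower observes $o_t\sim x_{t,s_t}(\cdot|a_t)$. Put $j_t=(s_t,a_t,o_t)$.
4. With probability $\gamma$, $s_{t+1}=\sigma(j_t)$. Otherwise the process restarts from $\rho$.

The *empirical play* is $\nu=\frac1T\sum_{t=1}^T e_{j_t}$, where $e_j$ is a unit vector. For distributions, $\mathrm{TV}(\nu,\mu)=\sum_j(\nu(j)-\mu(j))_+$.

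### 3.2 Penalty and benchmark: self-contained recap

**Value penalty.** For $\tau\ge0$, define the follower's objective and its value penalty [2] by

$$
G(x,\pi)=\langle c,\mu\rangle+\tau\sum_s d(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mathrm{unif}\big),\qquad p(x,\pi)=G(x,\pi)-\min_{\pi'}G(x,\pi').
$$

Set $C_\tau=2+\tau\log A$.

**Leader objective.** A loss vector $u\in[0,1]^D$ defines $f_u(x,\pi)=\langle u,\mu(x,\pi)\rangle$. The leader's realized average loss is $\langle u,\nu\rangle$.

**Benchmark.** The *statewise convex hull* of $X$ and its bilevel optimum are

$$
X^\square=\prod_{s}\operatorname{conv}\{x_s:x\in X\},\qquad \Phi_u=\min\{f_u(x,\pi):x\in X^\square,\ p(x,\pi)=0\}.
$$

Product sets of this kind are called $s$-rectangular in robust control [21]. We have $X=X^\square$ when $X$ consists of the leader's stationary mixed policies in a Markov game. The same holds for incentive design with separate convex constraints at each state.

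**Existing facts used as black boxes.**

**Fact 1 (Exponential weights [22]).** Let $\ell_t\in[0,\infty)^A$ and $y_t\propto\exp(-2\kappa\sum_{i<t}\ell_i)$. For every action $a$,

$$
\sum_t\langle y_t,\ell_t\rangle\le\sum_t\ell_t(a)+\frac{\log A}{2\kappa}+\kappa\sum_{t,b}y_t(b)\ell_t(b)^2 .
$$

**Fact 2 (Online gradient ascent [23]).** Let $w_1=0$, and let $w_{t+1}$ be $w_t+\eta g_t$ clipped to $[0,1]^D$. For every $w\in[0,1]^D$,

$$
\sum_t\langle w-w_t,g_t\rangle\le \frac D{2\eta}+\frac\eta2\sum_t\|g_t\|_2^2 .
$$

**Fact 3 (Azuma–Hoeffding).** A sum of $T$ adapted $[0,1]$-valued variables exceeds the sum of their conditional means by more than $\sqrt{T\iota}$ with probability at most $e^{-2\iota}$.

**Fact 4 (Regularized planning [24]).** In a possibly partial environment, $O(H\log(HC_\tau/\varepsilon))$ sweeps of value iteration give a policy with $p\le\varepsilon$. For $\tau>0$ and a full environment, there are an optimal policy $\pi^\star=\pi^\star(x)$ and a vector $W$ such that $\min_\pi G(x,\pi)=(1-\gamma)\langle\rho,W\rangle$ and

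$$
\tau\log\big(A\pi^\star(a|s)\big)=W(s)-\sum_o x_s(o|a)\big[c(s,a,o)+\gamma W(\sigma(s,a,o))\big]. \tag{2}
$$

### 3.3 Why a fast leader is nontrivial: intuition first

In statewise entropic form, the tracker of [1] is

$$
\tilde y_{k+1}(\cdot|s)\propto \tilde y_k(\cdot|s)^{1/(1+\beta\tau)}\exp\!\Big(\frac{\beta\,Q_k(s,\cdot)}{1+\beta\tau}\Big).
$$

Here $Q_k$ is the exact regularized action value of $\tilde y_k$ in the current environment, expressed in rewards. Below, $e^{-1/\tau}$ and $e^{-1/(3\tau)}$ are read as zero when $\tau=0$.

**Proposition 1 (Tracking and no-regret learning are manipulable).** *There is a three-state problem with $X=X^\square$, initial state $s_0$ and an action $0$ such that:*

*(a) Every best response to every $x\in X$ plays action $0$ at $s_0$ with probability at most $e^{-1/\tau}$.*

*(b) If $\beta>0$ and $\beta\tau\le1$, a leader that alternates between two environments drives the uniformly initialized tracker to $\liminf_k\tilde y_k(0|s_0)\ge1-2e^{-1/(3\tau)}$.*

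*(c) Let $\tau=0$. There is a leader against which every follower with $o(K)$ expected regret over $K$ episodes plays action $0$ at $s_0$ in all but $o(K)$ episodes in expectation.*

*Proof.* Take $\gamma=4/5$ and add two absorbing states $L,R$. At these states, all actions have mean rewards $z_L$ and $z_R$, respectively. At $s_0$, actions $1$ and $2$ pay $1$ and lead to $L$ and $R$, respectively. Action $0$ pays nothing and leads to $L$ with probability $\theta$ and to $R$ otherwise. The leader chooses $(\theta,z_L,z_R)\in[0,1]^3$.

The uniform policy is optimal at $L$ and $R$, and the tracker stays uniform there. Hence

$$
Q(s_0,\cdot)=\big(4(\theta z_L+(1-\theta)z_R),\ 1+4z_L,\ 1+4z_R\big).
$$

Action $0$ always trails the best action by at least $1$, which gives (a).

The environments $(1,1,0)$ and $(0,0,1)$ give $Q=(4,5,1)$ and $Q=(4,1,5)$. Put $\omega=1/(1+\beta\tau)\ge1/2$. Under alternation, the log-odds of action $0$ against either other action obey $b_{k+1}=\omega(b_k+\beta g_k)$, where $g_k$ alternates between $-1$ and $3$. For $\tau=0$, they tend to infinity. For $\tau>0$, they approach a two-cycle whose smaller value is

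$$
\frac{3\omega-1}{\tau(1+\omega)}\ge\frac1{3\tau}.
$$

This gives (b).

For (c), let a hidden fair coin select one of these two environments in each episode. Action $0$ then has expected return $4$, and each other action has expected return $3$. The expected regret is therefore at least the expected number of episodes that start with another action. ∎

A leader that wants action $0$ can thus obtain it almost always, although for small $\tau$ the bilevel model says it almost never can.

Our follower keeps a *shadow* interaction, consisting of a stationary environment $\hat x$ and a response $\hat\pi$. It tries to make real play resemble shadow play. A price $w(j)$ rises when real play visits $j$ and falls at the rate at which shadow play visits $j$. The follower acts to avoid high prices. Its own cost $c$ enters only through $\hat\pi$.

It suffices to show that real play pays little more than shadow play at these prices. We maintain a function $V$ such that every policy pays at least $V$ in the shadow environment. When the leader makes a state more expensive than $V$ over a window of visits, the shadow copies the leader's average law on that window and $V$ rises. Since $V$ is bounded and decays slowly, these corrections have small total size.

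### 3.4 The shadow follower

The visits to each state are divided into consecutive *windows* of $m$ visits. Throughout, $q$ denotes the following function of the current $w$ and $V$:

$$
q(j)=(1-\gamma)w(j)+\gamma V(\sigma(j)).
$$

**Algorithm 1 (Shadow follower).**

**Init:** Set $w$, $V$, $\hat x$, $\hat\mu$ and all counters $L_s(a)$, $N_s(a,o)$ to zero. Let $\hat\pi$ be uniform.

**For** $t=1,\dots,T$, with $s=s_t$:

1. *Act.* Draw $a_t$ from $y_t\propto\exp(-2\kappa L_s)$ and observe $o_t$.
2. *Mirror step.* Put $z_t=1/(y_t(a_t)+\kappa)$. Add $z_t\,q(j_t)$ to $L_s(a_t)$, and add $z_t$ to $N_s(a_t,o_t)$.
3. *Price step.* Set $w\leftarrow\operatorname{clip}_{[0,1]}\big(w+\eta(e_{j_t}-\hat\mu)\big)$ and $V\leftarrow(V-\eta)_+$ coordinatewise.
4. *Shadow step.* If this visit completes a window at $s$, compute
$$
\hat\xi(o|a)=\frac{(N_s(a,o)-\iota/\kappa)_+}{m},\qquad v=\min_a\sum_o\hat\xi(o|a)\,q(s,a,o),
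$$
and reset $L_s$ and $N_s$. If $\hat\xi$ is a partial law and $v>V(s)$, then:
   - set $\hat x_s\leftarrow\hat\xi$ and $V(s)\leftarrow v$;
   - compute $\hat\pi$ with $p(\hat x,\hat\pi)\le\varepsilon$, and set $\hat\mu\leftarrow\mu(\hat x,\hat\pi)$.

A subscript $t$ on $w,V,q,\hat x,\hat\pi,\hat\mu$ denotes the value at the start of step $t$. The entries of $w$, $V$ and $q$ stay in $[0,1]$. The initial policy is optimal for $\hat x=0$, so $p(\hat x_t,\hat\pi_t)\le\varepsilon$ for all $t$.

Each step takes $O(D)$ arithmetic operations, apart from at most $T/m$ replanning calls in total. Each call uses Fact 4 and one linear solve, and requires no interaction with the leader.

### 3.5 Assumptions

**Assumption 3.1 (Leader).** The set $X$ is nonempty and compact. The choice $x_t\in X$ may be any randomized function of the past, including $s_t$ and the follower's internal variables. It is made before the fresh draws of $a_t$, $o_t$ and $s_{t+1}$.

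**Assumption 3.2 (Parameters).** The follower knows $\mathcal S,\mathcal A,\mathcal O,c,\sigma,\gamma,\rho,\tau$ and $T$. Given $\varepsilon,\delta\in(0,1)$, it uses

$$
\iota=\log\frac{2DT}{\delta},\qquad m=\Big\lceil\frac{784H^2AB\iota}{\varepsilon^2}\Big\rceil,\qquad \kappa=\sqrt{\frac{B\iota}{Am}},\qquad \eta=\frac{\varepsilon}{28Hmn^2},
$$

and $T\ge 2D/(\eta\varepsilon)$.

The last condition is met with $T=\tilde O(n^3A^2B^2H^3\varepsilon^{-4})$. It implies $T\ge1/\eta\ge m$.

### 3.6 Main results

For a completed window $E$ at $s$, let $\hat\xi_E$ be the estimate from step 4. Let $\bar\xi_E=\frac1m\sum_{t\in E}x_{t,s}$ be the leader's average law on that window.

**Lemma 1 (Estimation from below).** *With probability at least $1-\delta/2$, every completed window satisfies $\hat\xi_E\le\bar\xi_E$ coordinatewise.*

*Proof.* We use the argument of [19]. Fix $(s,a,o)$ and a window index. Let $I_t$ indicate that step $t$ belongs to that window of $s$; this is determined before $a_t$ is drawn. Put $J_t=I_t\mathbf 1\{a_t=a,o_t=o\}$.

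The inequality $b/(1+b)\le\log(1+b)$, with $b=\kappa/y_t(a)$, gives

$$
\exp(\kappa z_tJ_t)\le1+\frac{\kappa J_t}{y_t(a)}.
$$

Given the past and $x_t$, the right side has mean $1+\kappa I_tx_{t,s}(o|a)$. Hence $\exp\big(\kappa\sum_t[z_tJ_t-I_tx_{t,s}(o|a)]\big)$ has expectation at most one. By Markov's inequality,

$$
\sum_tz_tJ_t\le\sum_tI_tx_{t,s}(o|a)+\iota/\kappa
$$

except with probability $e^{-\iota}$. A union bound over $D$ triples and at most $T$ window indices completes the proof. ∎

**Lemma 2 (Shadow play pays at least $V$).** *For all $t,s,a$,*

$$
V_t(s)\le\sum_o\hat x_{t,s}(o|a)\,q_t(s,a,o). \tag{3}
$$

*Consequently, $\langle\rho,V_t\rangle\le\langle w_t,\mu(\hat x_t,\pi)\rangle$ for every policy $\pi$.*

*Proof.* Both sides of (3) are initially zero. Step 3 lowers each entry of $q$ by at most $\eta$. The right side therefore falls by at most $\eta$ and remains nonnegative, while the left side becomes $(V(s)-\eta)_+$. If step 4 installs $\hat\xi$ and $v$, then (3) holds at $s$ with the old $q$, by the definition of $v$. Raising $V(s)$ can only raise $q$, so (3) then holds at every state.

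Let $d,\mu$ be the occupancies of $(\hat x_t,\pi)$. Multiply (3) by $d(s)\pi(a|s)$, sum, and use (1):

$$
\langle d,V_t\rangle\le(1-\gamma)\langle w_t,\mu\rangle+\langle d,V_t\rangle-(1-\gamma)\langle\rho,V_t\rangle .
$$

This is the second claim. ∎

Let $R_t\ge0$ be the increase of $V(s_t)$ in step 4 at time $t$. Each entry of $V$ stays in $[0,1]$ and loses at most $\eta T$ in total. Therefore

$$
\sum_tR_t\le n(1+\eta T),\qquad \sum_t(\eta+R_t)\le2n(1+\eta T). \tag{4}
$$

In sup norm, step 3 moves $q$ and $V$ by at most $\eta$, and step 4 moves them by at most $R_t$. For a window $E$ with first step $t_0$ and last step $t_1$, put $\Delta_E=\sum_{t=t_0}^{t_1}(\eta+R_t)$.

**Lemma 3 (One window).** *On the event of Lemma 1, every completed window $E$ at $s$ satisfies*

$$
\sum_{t\in E}\big(q_t(j_t)-V_t(s)\big)\le6\sqrt{AB\iota m}+2m\Delta_E .
$$

*Proof.* All sums over $t$ in this proof range over $E$. Put $\ell_t(a)=\mathbf 1\{a_t=a\}z_tq_t(j_t)$. Since $y_t(a_t)z_t=1-\kappa z_t$,

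$$
\langle y_t,\ell_t\rangle\ge q_t(j_t)-\kappa z_t,\qquad \sum_by_t(b)\ell_t(b)^2\le z_t .
$$

Fact 1 gives, for every $a$,

$$
\sum_tq_t(j_t)\le\sum_t\ell_t(a)+\frac{\log A}{2\kappa}+2\kappa\sum_tz_t. \tag{5}
$$

By Lemma 1, $\hat\xi_E$ is a partial law. By its definition, the final counters satisfy $N_s(a,o)\le m\hat\xi_E(o|a)+\iota/\kappa$. Summing over $a$ and $o$ gives

$$
\sum_tz_t\le Am+AB\iota/\kappa .
$$

Let $q^E$ be the vector used to compute $v$ at the end of $E$, and let $a$ attain the minimum defining $v$. For $t\in E$, we have $q_t\le\min\{1,q^E+\Delta_E\}$. Thus

$$
\sum_t\ell_t(a)\le\sum_oN_s(a,o)\min\{1,q^E(s,a,o)+\Delta_E\}\le mv+m\Delta_E+B\iota/\kappa .
$$

After step 4, $V(s)\ge v$, whether or not the estimate was installed. Hence $V_t(s)\ge v-\Delta_E$ for every $t\in E$. Substituting into (5),

$$
\sum_t\big(q_t(j_t)-V_t(s)\big)\le2m\Delta_E+\frac{B\iota}\kappa+\frac{\log A}{2\kappa}+2\kappa Am+2AB\iota .
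$$

Put $\Gamma=\sqrt{AB\iota m}$. Since $\log A\le\iota$ and $m\ge AB\iota$, the last four terms are at most $\Gamma$, $\Gamma/2$, $2\Gamma$ and $2\Gamma$. ∎

**Lemma 4 (Real play pays little more than $V$).** *With probability at least $1-\delta$, the event of Lemma 1 holds and*

$$
\frac1T\sum_{t=1}^T\big(w_t(j_t)-\langle\rho,V_t\rangle\big)\le7H\sqrt{\frac{AB\iota}m}+6Hmn^2\Big(\frac1T+\eta\Big).
$$

*Proof.* Define the martingale differences

$$
M_t=V_t(s_{t+1})-\gamma V_t(\sigma(j_t))-(1-\gamma)\langle\rho,V_t\rangle .
$$

By Fact 3, $\sum_tM_t\le\sqrt{T\iota}$ except with probability $\delta/2$. The definition of $q_t$ gives

$$
(1-\gamma)\big(w_t(j_t)-\langle\rho,V_t\rangle\big)=\big[q_t(j_t)-V_t(s_t)\big]+\big[V_t(s_t)-V_t(s_{t+1})\big]+M_t. \tag{6}
$$

There are at most $T/m$ completed windows, and at most $nm$ steps belong to incomplete windows. Windows of the same state occupy disjoint time intervals. By Lemma 3 and (4), the first brackets sum to at most

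$$
6T\sqrt{AB\iota/m}+4mn^2(1+\eta T)+nm .
$$

We have $V_t(s_{t+1})\ge V_{t+1}(s_{t+1})-R_t$, $V_1=0$ and $V_{T+1}\ge0$. So the second brackets sum to at most $\sum_tR_t\le n(1+\eta T)$.

Finally, $T\ge m$ gives $\sqrt{T\iota}\le T\sqrt{AB\iota/m}$. Add the three bounds and multiply by $H/T$. ∎

**Theorem 1 (Play is a mixture of approximate best responses).** *Let $\tau\ge0$ and let Assumptions 3.1–3.2 hold. Against every leader, with probability at least $1-\delta$, there are environments $\bar x_1,\dots,\bar x_T\in X^\square$ such that Algorithm 1 satisfies*

$$
\mathrm{TV}\Big(\nu,\ \frac1T\sum_t\mu(\bar x_t,\hat\pi_t)\Big)\le\varepsilon,\qquad \frac1T\sum_tp(\bar x_t,\hat\pi_t)\le C_\tau\varepsilon .
$$

*Each $\bar x_{t,s}$ is either $x_{1,s}$ or the average of $m$ laws that the leader used at $s$. At most $1+T/m$ of these environments are distinct.*

*Proof.* Work on the event of Lemma 4, and put $\hat\mu_{\rm av}=\frac1T\sum_t\hat\mu_t$.

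*Shadow play covers real play.* Apply Fact 2 with $g_t=e_{j_t}-\hat\mu_t$, for which $\|g_t\|_2^2\le2$. Take $w$ to be the indicator of $\{j:\nu(j)>\hat\mu_{\rm av}(j)\}$. With Lemma 2, this gives

$$
\sum_j\big(\nu(j)-\hat\mu_{\rm av}(j)\big)_+\le\frac D{2\eta T}+\eta+\frac1T\sum_t\big(w_t(j_t)-\langle\rho,V_t\rangle\big). \tag{7}
$$

By Assumption 3.2, each of

$$
\frac D{2\eta T},\qquad 7H\sqrt{\frac{AB\iota}m},\qquad \frac{6Hmn^2}T,\qquad \eta+6Hmn^2\eta
$$

is at most $\varepsilon/4$. Lemma 4 therefore bounds (7) by $\varepsilon$. Since $|\nu|=1$, it follows that

$$
\frac1T\sum_t\big(1-|\hat\mu_t|\big)\le\varepsilon. \tag{8}
$$

*Completing the shadow environments.* If $\hat x_{t,s}$ was installed from a window $E$, set $\bar x_{t,s}=\bar\xi_E$. If nothing has been installed at $s$, set $\bar x_{t,s}=x_{1,s}$. Then $\bar x_t\in X^\square$, and it changes only when a window is completed.

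Lemma 1 gives $\bar x_t\ge\hat x_t$, so $\mu(\bar x_t,\hat\pi_t)\ge\hat\mu_t$. The total-variation bound now follows from the bound on (7).

*Near-optimality.* Costs are nonnegative, so $G(\hat x_t,\pi)\le G(\bar x_t,\pi)$ for every $\pi$. Under $\hat\pi_t$, passing from $\hat x_t$ to $\bar x_t$ adds mass $1-|\hat\mu_t|$ to $\mu$ and at most that much to $d$. Each KL term is at most $\log A$. Hence

$$
\begin{aligned}
G(\bar x_t,\hat\pi_t)&\le G(\hat x_t,\hat\pi_t)+(1+\tau\log A)(1-|\hat\mu_t|)\\
&\le\min_\pi G(\bar x_t,\pi)+\varepsilon+(1+\tau\log A)(1-|\hat\mu_t|).
\end{aligned}
$$

Average over $t$ and use (8). ∎

For $\tau>0$, call a follower *$(\zeta,\delta)$-consistent* if, in every fixed environment $x$, it satisfies $\mathrm{TV}(\nu,\mu(x,\pi^\star(x)))\le\zeta$ with probability at least $1-\delta$.

**Theorem 2 (The value of single-loop interaction).** *Let Assumptions 3.1–3.2 hold. For $\tau>0$, put $\zeta=\varepsilon+H\sqrt{C_\tau\varepsilon/(2\tau)}$.*

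*(a) Let $\tau\ge0$. On the event of Theorem 1, simultaneously for all $u\in[0,1]^D$ and $\lambda\ge0$,*

$$
\langle u,\nu\rangle\ge\min_{x\in X^\square,\ \pi}\big[f_u(x,\pi)+\lambda p(x,\pi)\big]-(1+\lambda C_\tau)\varepsilon .
$$

*(b) Let $\tau>0$. On the same event, simultaneously for all $u\in[0,1]^D$,*

$$
\langle u,\nu\rangle\ \ge\ \min_tf_u\big(\bar x_t,\pi^\star(\bar x_t)\big)-\zeta\ \ge\ \Phi_u-\zeta .
$$

*(c) Let $\tau>0$. Algorithm 1 is $(\zeta,\delta)$-consistent. For each $u$, some leader using only members of $X$ achieves $\langle u,\nu\rangle\le\Phi_u+\zeta$, with probability at least $1-\delta$, against any $(\zeta,\delta)$-consistent follower.*

*Proof.* (a) Theorem 1 gives

$$
\frac1T\sum_t\big[f_u(\bar x_t,\hat\pi_t)+\lambda p(\bar x_t,\hat\pi_t)\big]\le\langle u,\nu\rangle+\varepsilon+\lambda C_\tau\varepsilon .
$$

The minimum is at most this average.

(b) Fix a full environment $x$. Let $d,\mu$ be the occupancies of a policy $\pi$, and let $d^\star,\mu^\star$ be those of $\pi^\star(x)$. Multiplying (2) by $d(s)\pi(a|s)$, summing, and using (1) gives

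$$
p(x,\pi)=\tau\sum_sd(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^\star(\cdot|s)\big).
$$

Equation (1) also gives $\|d-d^\star\|_1\le\gamma\|\mu-\mu^\star\|_1$ and

$$
\|\mu-\mu^\star\|_1\le\sum_sd(s)\,\|\pi(\cdot|s)-\pi^\star(\cdot|s)\|_1+\|d-d^\star\|_1 .
$$

By the inequalities of Pinsker and Jensen, $\mathrm{TV}(\mu,\mu^\star)\le H\sqrt{p(x,\pi)/(2\tau)}$. Apply this to each $(\bar x_t,\hat\pi_t)$, and then apply Jensen's inequality over $t$. With Theorem 1, we obtain

$$
\mathrm{TV}\Big(\nu,\ \frac1T\sum_t\mu\big(\bar x_t,\pi^\star(\bar x_t)\big)\Big)\le\zeta. \tag{9}
$$

Pairing with $u$ proves (b).

(c) Algorithm 1 does not depend on $X$. Taking $X=\{x\}$ in (9) proves consistency.

Now let $x^\circ\in X^\square$ attain $\Phi_u$. Each $x^\circ_s$ is a finite convex combination of laws $x_s$ with $x\in X$. At each step, the leader draws a fresh member of $X$ from the combination for the current state. The follower's observations then have exactly the distribution they would have in the fixed environment $x^\circ$. Consistency gives the claim. ∎

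**Remark 3.1 (No regularization).** By compactness and continuity, the minimum in (a) increases to $\Phi_u$ as $\lambda\to\infty$. Taking $\lambda=\varepsilon^{-1/2}$ shows that the leader's advantage over $\Phi_u$ vanishes with $\varepsilon$ also at $\tau=0$, at an instance-dependent rate.

When $X$ is known, the estimation steps can be replaced by a game solver. The next result combines the method of [10] with Shapley's equation [25].

**Theorem 3 (Known decision set).** *Let $\tau\ge0$ and let Assumption 3.1 hold. Suppose the follower also knows $X$, and can solve (10) below and compute best responses exactly. For every $T$, it can ensure with probability at least $1-\delta$ that*

$$
\mathrm{TV}\Big(\nu,\ \frac1T\sum_t\mu(\hat x_t,\hat\pi_t)\Big)\le2\sqrt{\frac{DH}T}+2H\sqrt{\frac{\log(2/\delta)}T},
$$

*where $\hat x_t\in X^\square$ and $p(\hat x_t,\hat\pi_t)=0$. The same quantity bounds $\Phi_u-\langle u,\nu\rangle$ for all $u\in[0,1]^D$.*

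*Proof.* Keep the update of $w$ from step 3, now with $\eta=\frac12\sqrt{D/(HT)}$. Define $V_t$ by

$$
V_t(s)=\min_{y\in\Delta(\mathcal A)}\ \max_{\xi\in\operatorname{conv}\{x_s:x\in X\}}\ \sum_{a,o}y(a)\,\xi(o|a)\,q_t(s,a,o). \tag{10}
$$

As a function of $V_t$, the right side is a $\gamma$-contraction of $[0,1]^n$. As a function of $w_t$, it is $(1-\gamma)$-Lipschitz in sup norm. Hence $V_t$ is well defined, $V_1=0$, and $\|V_{t+1}-V_t\|_\infty\le\eta$.

Choose a saddle point at each state. Play its minimizing component, and let the maximizing components form $\hat x_t$. Let $\hat\pi_t$ be an exact best response to $\hat x_t$, and put $\hat\mu_t=\mu(\hat x_t,\hat\pi_t)$. The saddle property gives (3), and therefore (7). It also shows that the conditional mean of $q_t(j_t)$ is at most $V_t(s_t)$.

By Fact 3, with probability at least $1-\delta$, the first brackets in (6) and the terms $M_t$ each sum to at most $\sqrt{T\log(2/\delta)}$. The second brackets sum to at most $\eta T$. Thus (7) is at most

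$$
\frac D{2\eta T}+2H\eta+2H\sqrt{\frac{\log(2/\delta)}T}.
$$

Every $\hat\mu_t$ has mass one, so this is the stated total-variation bound. Pairing with $u$ gives the last claim. ∎

The order $T^{-1/2}$ cannot be improved in total variation. Sampling error is already that large when the outcomes are flips of a fixed fair coin.

### 3.7 Intuition and geometry

Let $\mathcal K$ be the convex hull of the occupancies $\mu(x,\pi)$ with $x\in X^\square$ and $p(x,\pi)=0$. Minimizing a linear function over $\mathcal K$ is the bilevel problem. It includes optimal stationary commitment in stochastic games, which is NP-hard [26]. The follower approaches $\mathcal K$ without optimizing over it. For each price vector, it needs only one shadow interaction that is about as expensive as real play.

Inequality (3) explains the statewise hull. It can be checked one state at a time, so the shadow may take different states' laws from different periods. Regret against a fixed policy depends on how the leader correlates its choices across states, which is what Proposition 1 exploits.

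Estimation from below replaces a coverage assumption. Poorly known actions lose mass in the shadow environment and so look cheap to $\hat\pi$. But shadow play must cover real play, which has mass one. By (8), little mass can be missing on average along the paths that the shadow responses use.

## 4 Discussion: practice, benefits, and limitations

**Certifying a single-loop run.** Suppose $\tau>0$ and $X=X^\square$. The leader may use large gradient steps, a curriculum or another RL algorithm. If the follower reports which windows it installed, the leader can form the environments $\bar x_t$ from its own records. By Theorem 2(b), one of them, paired with its exact best response, has loss at most the run's average loss plus $\zeta$. The leader's iterates need not converge.

**Stackelberg control and incentive design.** When leader actions or payments are observed, the leader's expected stage loss is a vector $u$. If $X=X^\square$ and $\tau>0$, threats and bait-and-switch schedules then gain at most $\zeta$ over the best stationary commitment. If $X\ne X^\square$, Theorem 2(c) shows that the larger benchmark is unavoidable for a leader that can move at every step.

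**What the follower receives.** At $\tau=0$, Theorem 1 gives

$$
\langle c,\nu\rangle\le\max_{x\in X^\square}\min_\pi G(x,\pi)+3\varepsilon .
$$

The follower thus secures its worst-case value without knowing $X$, and it is near-optimal in any fixed MDP. It gives up no-regret learning against changing environments, as Proposition 1(c) shows it must.

**Limitations and extensions.**

1. The guarantees concern empirical frequencies. The follower's current policy need not converge.
2. The leader's loss must be additive in outcomes the follower observes. Hidden leader costs and the pairwise preference losses of RLHF are not covered.
3. The results do not give an efficient way to find the leader's optimal decision.
4. The model is tabular and uses restarts from a known distribution.
5. We do not know whether $\varepsilon^{-4}$ is optimal when $X$ is unknown.

## 5 Conclusion

In finite discounted MDPs with restarts, a bilevel optimum can govern single-loop interaction without any separation of timescales. A polynomial-time follower with bandit feedback can make its play against any adaptive leader resemble a mixture of approximate best responses to stationary environments. For positive regularization and objectives additive in observed outcomes, the leader is then held to the bilevel optimum over its statewise convex hull, and no consistent follower can hold it to less.
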